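# Exact Realization of Nonlinear Frequency Responses and Amplitude-Dependent Bode Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear Bode diagrams display the steady-state response of a system to periodic inputs. In this paper, we determine which responses can occur. A map on periodic signals is the steady-state response of a causal, time-invariant system with incremental $L_2$-gain at most $\gamma$ if and only if it fixes zero, commutes with time shifts, is $\gamma$-Lipschitz in the root-mean-square norm, and depends on frequency as a pointwise limit of continuous functions. A single system serves all periods, amplitudes and waveforms, and it can be given any dead time. The systems may have unbounded memory, and transients vanish in $L_2$ over a sliding window, with no guaranteed rate. The main tool is a finite-memory predictor, with incremental gain arbitrarily close to one, that is exact on all signals whose period lies below a given bound. Under the same regularity in frequency, amplitude-dependent Bode diagrams are then characterized by three elementary inequalities. We also obtain a loop-shaping theorem for stable linear plants, with convergence in mean square.

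## I. Introduction

For *Linear Time-Invariant* (LTI) systems, loop shaping rests on knowing which Bode diagrams are possible. Causality makes the transfer function analytic, which leads to the Paley–Wiener condition [1], the gain–phase relation [2] and the sensitivity integrals [3]. A main reason for using *Nonlinear* (NL) controllers, such as reset elements [4], is the hope of relaxing these constraints. To judge that hope, one needs an exact notion of NL frequency response and a description of the responses that causal systems can have.

Exact notions are now available [5], [6]. Using the *Scaled Relative Graph* (SRG) [7], [8], Krebbekx, Tóth and Das defined Bode diagrams as worst-case gains over spaces of periodic inputs [9], and later treated multivariable systems [10]. With Chaffey, they added an energy axis, which turns the diagram into a surface, and they named loop shaping as a next step [11]. These works compute or bound the diagram of a given system. They do not say which diagrams can be obtained.

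In this paper, we solve this inverse problem for causal, time-invariant systems with finite incremental gain. Our main result, Theorem 2, shows that causality places no restriction on the periodic steady state beyond a weak regularity in frequency, and that it costs no gain. The smallest incremental gain of a realization equals the Lipschitz constant of the desired response, and this minimum is attained. The response may depend nonlinearly on the whole waveform and may jump with frequency. The realizations are input–output operators with unbounded memory, and we make no claim for finite-dimensional or smooth systems.

The proof has two parts. First, we show that the difference of two periodic signals has almost no more energy in its future than in its past, once both are suitably weighted on a logarithmic time scale. Kirszbraun's theorem then gives an exact predictor that does not know the period. Second, we use this predictor to pass from one approximate realization to the next without exceeding the gain bound.

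Several earlier lines of work are related. Moment matching [12] assigns the steady state for a fixed signal generator, and kernel methods [13] fit finitely many trajectories under an incremental gain bound. Repetitive control [14] handles a known period, while adaptive internal models [15] handle finitely many unknown frequencies, without a bound on the incremental gain. Here, all periods and infinitely many harmonics are treated together, exactly and at the optimal gain. This is compatible with the fact that NL controllers do not improve the optimal $H_\infty$ performance of LTI plants [16], which concerns the worst input in $L_2$.

Section II fixes the notation. Section III constructs the predictor. Section IV proves the realization theorem and applies it to Bode diagrams and loop shaping. Examples are given in Section V, and Section VI concludes.

## II. Preliminaries

The letter $C$ denotes absolute constants. The symbol $\Delta$ denotes the difference between two instances of a signal.

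### A. Signals

Signals are locally square-integrable functions from $\mathbb R$ to a Euclidean space, and $L_{2e}$ consists of those that vanish for $t<0$. We write $(\sigma_su)(t)=u(t+s)$ and $u_+=1_{[0,\infty)}u$. The $L_2$-norm on an interval $I$ is $\|\cdot\|_I$. A *window* is a bounded probability density $w$ with compact support, and $L_2(w)$ has the norm $\|u\|_w^2=\int w|u|^2$.

The *Root-Mean-Square* (RMS) seminorm is
$$\|u\|_{\rm RMS}=\limsup_{t\to\infty}t^{-1/2}\|u\|_{[0,t]}.$$
For periodic $u_1,u_2$, possibly with different periods, the limit exists for $u_1-u_2$, and
$$\|u_1-u_2\|_{\rm RMS}^2=\sum_{\nu\in\mathbb R}|\hat u_1(\nu)-\hat u_2(\nu)|^2,\tag{1}$$
where $\hat u(\nu)$ is the coefficient of $e^{j\nu t}$. Hence the RMS distance is a metric on periodic signals.

A *waveform* is an element $v$ of $H=L_2(\mathbb R/2\pi\mathbb Z)$, with normalized measure. It generates the signals $v_\omega(t)=v(\omega t)$ for $\omega>0$. Throughout, $\mathcal V\subseteq H$ is a shift-invariant set that contains $0$, and
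$$\mathcal P(\mathcal V)=\{v_\omega\mid v\in\mathcal V,\ \omega>0\}.$$
Typical choices for $\mathcal V$ are the sinusoids, all of $H$, and the set $\mathcal V_{\rm odd}=\{v\mid v(\theta+\pi)=-v(\theta)\}$ used in [11].

### B. Systems

A *system* is a causal map $R:L_{2e}\to L_{2e}$ with $R0=0$ that commutes with $\sigma_{-s}$ for all $s\ge0$. The input and output dimensions may differ. By time invariance, $R$ extends to all signals that vanish before some time. It has *dead time* $h$ if, for every $t$, its output up to time $t+h$ depends only on its input up to time $t$.

The *incremental gain* $\Gamma(R)$ is the Lipschitz constant of $R$ on $L_2$. By causality, it is also a Lipschitz bound on every interval $[0,t]$, and therefore for the RMS seminorm.

**Definition 1.** Let $F$ map $\mathcal P(\mathcal V)$ to periodic signals. A system $R$ *realizes* $F$ if
$$\lim_{t\to\infty}\|Ru_+-Fu\|_{[t,t+1]}=0\quad\text{for all }u\in\mathcal P(\mathcal V).$$
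It realizes $F$ *in the mean* if $\|Ru_+-Fu\|_{\rm RMS}=0$ for all such $u$.

The first notion implies the second. It is the $L_2$ counterpart of period preservation in [11], where pointwise convergence is required. Either notion determines the limit of the output-to-input energy ratio, and hence the Bode diagram.

Our building blocks have finite memory but need not be causal. A *filter with lags in $[a,b]$* is a map $N$ on signals that fixes $0$, commutes with all shifts, and whose output on any interval $[t_0,t_1]$ depends only on the input on $[t_0-b,t_1-a]$. We require its Lipschitz constant $\Gamma(N)$ on $L_2(\mathbb R)$ to be finite. Then
$$\|\Delta Nu\|_{[t_0,t_1]}\le\Gamma(N)\|\Delta u\|_{[t_0-b,t_1-a]}.\tag{2}$$
Filters preserve periods and are $\Gamma(N)$-Lipschitz for the RMS seminorm. Their sums and compositions are filters. If $a\ge0$, then $N$ restricts to a system with dead time $a$.

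### C. Scaled Relative Graphs and Lipschitz Extension

Let $D_{[a,b]}$ be the disk with diameter $[a,b]\subset\mathbb R$. For a square system, $\mathrm{SRG}(R)\subseteq D_{[a,b]}$ is equivalent to $\Gamma(R-\frac{a+b}2I)\le\frac{b-a}2$, see [7]. Statements about incremental gain are therefore also statements about SRG disks.

We use the Kirszbraun–Valentine theorem [17], [18].

**Proposition 1.** *A $\gamma$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a $\gamma$-Lipschitz extension to the whole space.*

## III. Prediction of Periodic Signals

In this section, we construct a predictor for periodic signals of unknown period and use it to join two filters.

### A. Filters from Windows

Proposition 1 does not respect time invariance. We restore it by averaging over window positions, as in translation-invariant denoising [19].

**Lemma 1.** *Let $w_{\rm in},w_{\rm out}$ be windows, and let $\Phi:L_2(w_{\rm in})\to L_2(w_{\rm out})$ be $\gamma$-Lipschitz with $\Phi0=0$. Then*
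$$Nu=\int_{\mathbb R}\sigma_{-\tau}\big[w_{\rm out}\,\Phi(\sigma_\tau u)\big]\,d\tau\tag{3}$$
*is a filter with $\Gamma(N)\le\gamma$. Its lags lie in any interval that contains $\operatorname{supp}w_{\rm out}-\operatorname{supp}w_{\rm in}$. For all signals $u,y$,*
$$\|Nu-y\|_{\rm RMS}\le\sup_\tau\|\Phi(\sigma_\tau u)-\sigma_\tau y\|_{w_{\rm out}}.\tag{4}$$

*Proof.* The integrand is a continuous $L_2$-valued function of $\tau$, and only a bounded range of $\tau$ contributes on each bounded time interval. Shift invariance and the lags can be read off from (3). Jensen's inequality gives
$$|\Delta Nu(t)|^2\le\int w_{\rm out}(t-\tau)\,|\Delta\Phi(\sigma_\tau u)(t-\tau)|^2\,d\tau.$$
Integration over $t$ yields $\|\Delta Nu\|^2\le\gamma^2\int\|\sigma_\tau\Delta u\|_{w_{\rm in}}^2d\tau=\gamma^2\|\Delta u\|^2$. Since $y=\int\sigma_{-\tau}[w_{\rm out}\,\sigma_\tau y]\,d\tau$, the same estimate, averaged over a long interval, gives (4). ∎

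### B. Comparing Past and Future

For (3) to be causal, we place the input window before the output window. The next lemma shows that this can be done at little cost. Its bound is relative to the difference of the two signals, even when they almost cancel.

**Lemma 2.** *For every integer $L\ge4$, there are windows $w_{\rm in}$ on $[-2L,0]$ and $w_{\rm out}$ on $[1,L+1]$ such that*
$$\|u_1-u_2\|_{w_{\rm out}}^2\le\Big(1+\frac C{\log L}\Big)\|u_1-u_2\|_{w_{\rm in}}^2\tag{5}$$
*for all signals $u_1,u_2$ with periods at most one.*

*Proof.* By passing to multiples, take the periods $T_1,T_2$ in $[1/2,1]$. Put
$$x=u_1-u_2,\qquad \mathcal E^2=\frac1{2L}\|x\|_{[-2L,0]}^2.$$
If $p$ has period at most one and $|I|\ge1$, then $\|p\|_I^2$ is within a factor of two of $|I|\,\|p\|_{\rm RMS}^2$. We use this repeatedly.

First, we decompose $x$ into parts that are controlled by $\mathcal E$. For $0\le n\le L$, the signal
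$$d_n=x-\sigma_{-nT_1}x=\sigma_{-nT_1}u_2-u_2$$
is $T_2$-periodic. Taking its norm on $[-L,0]$ gives $\|d_n\|_{\rm RMS}\le C\mathcal E$. Define
$$\bar x=\frac1L\sum_{n=0}^{L-1}\sigma_{-nT_1}x,\qquad p_2=x-\bar x=\frac1L\sum_{n=0}^{L-1}d_n.$$
Then $p_2$ is $T_2$-periodic, with $\|p_2\|_{\rm RMS}\le C\mathcal E$.

Let $p_1$ be the $T_1$-periodic signal that equals $\bar x$ on $[0,T_1)$, and let $r=\bar x-p_1$. Since $r=0$ on $[0,T_1)$ and $r-\sigma_{-T_1}r=d_L/L$, telescoping gives
$$x=p_1+p_2+r,\qquad\|r\|_{[t,t+1]}\le C\mathcal E\,\frac{1+|t|}L.\tag{6}$$
Taking norms on $[-L,0]$ in (6) shows that $\|p_1\|_{\rm RMS}\le C\mathcal E$.

Second, we choose the weights. Let $k_0(t)=1/t$ for $2\le|t|\le L$, and $k_0(t)=0$ otherwise. Let $k$ be the convolution of $k_0$ with $\max\{1-|t|,0\}$. Then $k$ is odd, nonnegative for $t>0$, and supported in $1\le|t|\le L+1$. The integrals $\int_2^L t^{-1}\sin(\nu t)\,dt$ are bounded uniformly in $L$ and $\nu$. Hence $k$ and its Fourier transform satisfy
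$$|k(t)|\le\frac C{1+|t|},\qquad|\hat k(\nu)|\le\frac C{1+\nu^2}.\tag{7}$$

We claim that $\big|\int k|x|^2\big|\le C\mathcal E^2$. Expand $|x|^2$ using (6). Each term $\int k\,p_i^\top p_l$ is a bilinear form in the Fourier coefficients of $p_i$ and $p_l$, with matrix entries $\hat k(2\pi m/T_i-2\pi m'/T_l)$. By (7), the absolute row and column sums of this matrix are bounded. The Schur test therefore bounds the term by $C\mathcal E^2$. By (6) and (7), the terms containing $r$ contribute at most
$$C\mathcal E^2\sum_{|m|\le L+1}\frac1{1+|m|}\cdot\frac{1+|m|}L\le C\mathcal E^2.$$
This proves the claim.

Finally, put $\Lambda=\log(L/2)$ and $w_\pm=|k|\,1_{\{\pm t>0\}}/\Lambda$. These are windows, and the claim gives
$$\|x\|_{w_+}^2\le\|x\|_{w_-}^2+(C/\Lambda)\,\mathcal E^2.$$
Take $w_{\rm out}=w_+$, and let $w_{\rm in}$ be $w_-+\frac C\Lambda\frac1{2L}1_{[-2L,0]}$ divided by its mass $1+C/\Lambda$. ∎

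### C. An Exact Predictor

**Theorem 1.** *For all $T>0$ and $\varepsilon\in(0,1]$, there is a filter $A$ with lags in $[T,e^{C/\varepsilon}T]$ and $\Gamma(A)\le1+\varepsilon$, such that $Au=u$ for every signal $u$ with period at most $T$.*

*Proof.* Rescale time so that $T=1$. Choose $L$, with $\log L$ of order $1/\varepsilon$, such that the factor in (5) is at most $(1+\varepsilon)^2$. On signals with period at most one, the map from $u\in L_2(w_{\rm in})$ to $u\in L_2(w_{\rm out})$ is then well defined and $(1+\varepsilon)$-Lipschitz. Extend it by Proposition 1 and apply Lemma 1. ∎

The value $\varepsilon=0$ is impossible for any finite memory $W$. Indeed, apply (2) to the pair $\sin((\omega\pm\Omega)t)$ and let $\omega\to\infty$. With $b=\pi/(2\Omega)$, this gives
$$\int_W^{b+T}\sin^2(\Omega t)\,dt\le\Gamma(A)^2\int_0^b\sin^2(\Omega t)\,dt.$$
The left integral minus the right integral tends to $T$ as $\Omega\to0$, so $\Gamma(A)>1$.

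### D. Switching Between Filters

A small-step learning loop, as used in repetitive control, moves the SRG of the predictor close to $D_{[0,1]}$.

**Lemma 3.** *For all $T,\eta>0$, there is a filter $\Pi$ with dead time $T$ and $\Gamma(I-2\Pi)\le1+\eta$, such that $\|\Pi u-u\|_{\rm RMS}\le\eta\|u\|_{\rm RMS}$ whenever $u$ has period at most $T$.*

*Proof.* Choose $\delta\in(0,1)$ with $\frac{1+\delta}{1-\delta}\le(1+\eta)^2$. Take $A$ from Theorem 1 with $\Gamma(A)^2\le1+\delta^2$. Because of the dead time, the equations
$$y=A(y+\delta e),\qquad e=u-y$$
can be solved step by step in $L_{2e}$. They define a system $\Pi_0:u\mapsto y$ with dead time $T$.

On any interval $[0,t]$, we have $(1-\delta^2)\|\Delta y\|^2\le\|\Delta y+\delta\Delta e\|^2$, and hence
$$-2\langle\Delta y,\Delta e\rangle\le\delta\big(\|\Delta y\|^2+\|\Delta e\|^2\big).$$
This is equivalent to $(1-\delta)\|\Delta e-\Delta y\|^2\le(1+\delta)\|\Delta e+\Delta y\|^2$. Thus $\Gamma(I-2\Pi_0)\le1+\eta$.

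Now let $u$ have period at most $T$, and put $y=\Pi_0u_+$. The signal $Au_+-u_+$ vanishes once the memory of $A$ has elapsed. Its $L_2$-norm is therefore at most $c_1\|u\|_{\rm RMS}$, with $c_1$ independent of $u$. It follows that
$$\|y-u_+\|_{[0,t]}\le\Gamma(A)(1-\delta)\|y-u_+\|_{[0,t]}+c_1\|u\|_{\rm RMS}.$$
Since $\Gamma(A)(1-\delta)<1$, we obtain $\|y-u_+\|\le c_2\|u\|_{\rm RMS}$, with $c_2$ independent of $u$.

Apply Lemma 1 to $\Phi=\Pi_0$, with both windows uniform on $[0,W]$, and call the result $\Pi$. It inherits the dead time of $\Pi_0$. Formula (3) is linear in $\Phi$ and maps the identity to the identity, so $\Gamma(I-2\Pi)\le1+\eta$. By (4), the relative error is at most $c_2/\sqrt W$, which is below $\eta$ for large $W$. ∎

The next lemma combines the initial behavior of one filter with the steady state of another.

**Lemma 4.** *Let $R$ be a filter with dead time $h\ge0$, let $N$ be any filter, and suppose that $\Gamma(R)<1$ and $\Gamma(N)<1$. For all $T,\varepsilon>0$, there is a filter $S$ with dead time $h$ and $\Gamma(S)<1$ such that*

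1. *$Su=Ru$ on $[0,T]$ for every $u\in L_{2e}$,*
2. *$\|Su-Nu\|_{\rm RMS}\le\varepsilon\|u\|_{\rm RMS}$ whenever $u$ has period at most $T$.*

*Proof.* Enlarge $T$ so that $T\ge h$ and the lags of $N$ are at least $-T$. Take $\Pi$ from Lemma 3, using the same symbol for the input and output dimensions. Define
$$p=R(u-\Pi u),\qquad q=N\Pi u,\qquad Su=p+\Pi(q-p).$$
The filter $N\Pi$ is causal, so $S$ has dead time $h$. For $u\in L_{2e}$, both copies of $\Pi$ have zero output on $[0,T]$, which proves 1).

Write $B=I-2\Pi$ and $\rho=\max\{\Gamma(R),\Gamma(N)\}$. The inputs of $R$ and $N$ are $(u\pm Bu)/2$, so the parallelogram law gives
$$\|\Delta p\|^2+\|\Delta q\|^2\le\rho^2(1+\eta)^2\|\Delta u\|^2.$$
Moreover, $Su=\frac12(p+q)-\frac12B(q-p)$, so
$$\|\Delta Su\|\le\tfrac{1+\eta}2\big(\|\Delta p+\Delta q\|+\|\Delta q-\Delta p\|\big)\le(1+\eta)\sqrt{\|\Delta p\|^2+\|\Delta q\|^2}.$$
Hence $\Gamma(S)\le\rho(1+\eta)^2$, which is below one for small $\eta$.

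If $u$ has period at most $T$, then so have $p$ and $q$. In the RMS norm, $\|p\|\le\eta\|u\|$, $\|q-Nu\|\le\eta\|u\|$ and $\|Su-q\|\le\eta\|q-p\|$. This gives 2) for small $\eta$. ∎

## IV. Realization of Frequency Responses

### A. Admissible Responses

**Condition 1.** *The map $F$, from $\mathcal P(\mathcal V)$ to periodic signals, satisfies:*

- *(C1) $F0=0$, and $F\sigma_s=\sigma_sF$ for all $s$. In particular, $Fv_\omega=(F_\omega v)_\omega$ for a unique waveform $F_\omega v$.*
- *(C2) $\|Fu_1-Fu_2\|_{\rm RMS}\le\gamma\|u_1-u_2\|_{\rm RMS}$ for all $u_1,u_2\in\mathcal P(\mathcal V)$.*
- *(C3) For every $v\in\mathcal V$, the function $\omega\mapsto F_\omega v$ is of Baire class one, i.e., it is the pointwise limit of a sequence of continuous functions $(0,\infty)\to H$.*

Baire class one contains the piecewise continuous functions and is closed under uniform limits. For a filter $N$, the function $\omega\mapsto N_\omega v$ is continuous, by (2) and the continuity of dilations in $L_2$.

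### B. Approximation by Filters

**Lemma 5.** *If Condition 1 holds with $\gamma=1$, then there are filters $N_m$ with $\Gamma(N_m)<1$ such that $\|N_mu-Fu\|_{\rm RMS}\to0$ for every $u\in\mathcal P(\mathcal V)$.*

*Proof.* Let $v^1=0,v^2,v^3,\dots$ be dense in $\mathcal V$.

*Step 1: sets of continuity.* Fix $m$, and let $K\subset(0,\infty)$ be a compact set to which each function $\omega\mapsto F_\omega v^i$, $i\le m$, restricts continuously. Let $\mathcal K$ consist of all shifts of the signals $v^i_\omega$ with $i\le m$ and $\omega\in K$. We claim that for every $\delta>0$ and all large $W$,
$$\tfrac1W\|Fu-F\tilde u\|_{[0,W]}^2\le\tfrac1W\|u-\tilde u\|_{[0,W]}^2+\delta^2\quad\text{for all }u,\tilde u\in\mathcal K.\tag{8}$$

Suppose not. After passing to a subsequence, (8) fails for lengths $W_n\to\infty$ and signals $v(\omega_nt+\theta_n)$ and $\tilde v(\tilde\omega_nt+\tilde\theta_n)$, where $v,\tilde v$ are fixed and $(\omega_n,\tilde\omega_n)\to(\omega,\tilde\omega)\in K^2$. Let $\mu_n$ be the distribution of the pair of phases on the two-torus when $t$ is uniform on $[0,W_n]$. We may assume that $\mu_n\to\mu$ weakly.

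The Fourier coefficient of $\mu$ at $(l,\tilde l)$ vanishes unless $l\omega+\tilde l\tilde\omega=0$. Hence $\mu$ is invariant under the flow with velocity $(\omega,\tilde\omega)$. For large $n$, both marginals of $\mu_n$ have density at most two. We can therefore approximate waveforms by continuous ones, uniformly in $n$, and pass to the limit. Using continuity on $K$, we find $\int D\,d\mu\ge\delta^2$, where
$$D(\theta,\tilde\theta)=|F_\omega v(\theta)-F_{\tilde\omega}\tilde v(\tilde\theta)|^2-|v(\theta)-\tilde v(\tilde\theta)|^2.$$
By invariance, the integral is unchanged if $D$ is replaced by its average along the flow over $[0,t]$. These averages are uniformly bounded for $t\ge1$. By (C1) and (C2), their limit is nonpositive at every point of the torus. Dominated convergence gives a contradiction, which proves (8).

Let $w$ be uniform on $[0,W]$, and let $e_u$ denote the unit vectors of $\ell_2(\mathcal K)$. Represent each nonzero $u\in\mathcal K$ by $(u,\delta e_u)\in L_2(w)\oplus\ell_2(\mathcal K)$, and represent $0$ by $(0,0)$. This adds at least $\delta^2$ to the squared distance between distinct elements. By (8), the map from these points to $Fu\in L_2(w)$ is $1$-Lipschitz.

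Extend this map by Proposition 1 and restrict it to $L_2(w)\oplus\{0\}$. The result $\Phi$ satisfies $\Phi0=0$ and $\|\Phi u-Fu\|_w\le\delta$ on $\mathcal K$. Lemma 1 gives a filter $N$ with
$$\Gamma(N)\le1,\qquad\|N_\omega v^i-F_\omega v^i\|_H\le\delta\quad(i\le m,\ \omega\in K).\tag{9}$$

*Step 2: Baire class one.* We adapt a separation argument of Odell and Rosenthal [20]. By (C3), there are continuous functions $f_n^i$ with $f_n^i(\omega)\to F_\omega v^i$ for every $\omega$. After projecting onto a ball, we may assume that $\|f_n^i(\omega)\|_H\le\|v^i\|_H$.

Fix $m$ and put $J=[1/m,m]$. Consider all functions on $J$ of the form
$$\varphi(\omega)=\sum_{i\le m}\|N_\omega v^i-g^i(\omega)\|_H,$$
where $N$ is a filter with $\Gamma(N)\le1$, and $g^i$ is a finite convex combination of the $f_n^i$ with $n\ge m$. These functions are continuous and uniformly bounded. We claim that one of them is below $1/m$ everywhere on $J$.

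The continuous functions that dominate some $\varphi$ form a convex set. If the claim fails, this set is disjoint from the open convex set $\{\psi\mid\max_J\psi<1/m\}$. The Hahn–Banach theorem then gives a probability measure $\mu$ on $J$ with $\int\varphi\,d\mu\ge1/m$ for every $\varphi$.

By Egorov's theorem, there is a compact $K\subseteq J$, with $\mu(J\setminus K)$ arbitrarily small, on which the $f_n^i$ converge uniformly for $i\le m$. Their limits are continuous on $K$, so (9) applies. Taking $g^i=f_n^i$ with $n$ large makes $\varphi$ arbitrarily small on $K$. This contradicts the lower bound and proves the claim.

Let $N_m$ and $g_m^i$ be given by the claim. Since $g_m^i$ only involves indices $n\ge m$, it converges pointwise to $F_\omega v^i$. Thus $(N_m)_\omega v^i\to F_\omega v^i$ for all $i$ and $\omega$. Density and the Lipschitz bounds extend this to all $v\in\mathcal V$. Finally, multiply $N_m$ by $1-1/m$. ∎

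### C. Main Result

**Theorem 2.** *Let $F$ map $\mathcal P(\mathcal V)$ to periodic signals, and let $0\le\gamma<\infty$. The following are equivalent.*

1. *$F$ satisfies Condition 1.*
2. *Some system $R$ with $\Gamma(R)\le\gamma$ realizes $F$ in the mean.*
3. *For every $h\ge0$, some system $R$ with dead time $h$ and $\Gamma(R)\le\gamma$ realizes $F$.*

*Proof.* It is clear that 3) implies 2).

Assume 2). Then $F0=0$, and (C2) follows from the RMS Lipschitz bound on $R$. For $s\ge0$, the inputs $(\sigma_{-s}u)_+$ and $\sigma_{-s}(u_+)$ differ by a signal in $L_2$. Their steady states thus have RMS distance zero and coincide by (1), which gives (C1). For (C3), define
$$f_n(\omega)(\theta)=\frac1n\sum_{l=0}^{n-1}\big(R(v_\omega)_+\big)\Big(\frac{\theta+2\pi l}\omega\Big),\qquad\theta\in[0,2\pi).$$
Each $f_n$ is continuous into $H$, because $R$ is Lipschitz on bounded time intervals. Jensen's inequality and convergence in the mean give $f_n(\omega)\to F_\omega v$. This proves 1).

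Assume 1). The case $\gamma=0$ is trivial, so we scale to $\gamma=1$ and take $N_m$ from Lemma 5. Let $\mathrm{sat}_m$ be the pointwise projection onto the ball of radius $\sqrt m$. We construct filters $R_m$ with dead time $h$ and $\Gamma(R_m)<1$, starting from $R_0=0$ and $T_0=h$.

Given $R_{m-1}$, choose $T_m\ge T_{m-1}+1$ larger than all its lags. Apply Lemma 4 to $R_{m-1}$ and $N_m$, with $T=T_m$ and $\varepsilon=1/m$, to obtain $S_m$. Set
$$R_m=\Big(1-\frac1m\Big)R_{m-1}+\frac1m\,\mathrm{sat}_mS_m=\frac1m\sum_{i=1}^m\mathrm{sat}_iS_i.\tag{10}$$
This filter has dead time $h$ and gain below one. Almost everywhere, its output satisfies
$$|R_mu|\le\sqrt m,\qquad|R_mu-R_{m-1}u|\le2/\sqrt m.\tag{11}$$

For $u\in L_{2e}$, we have $S_mu=R_{m-1}u$ on $[0,T_m]$, and the saturation is inactive there by (11). Hence $R_mu=R_{m-1}u$ on $[0,T_m]$. We can therefore define $R$ consistently by
$$Ru=R_mu\quad\text{on }[0,T_{m+1}].$$
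On every bounded horizon, $R$ agrees with some $R_m$. It is thus a system with dead time $h$ and $\Gamma(R)\le1$.

It remains to identify the steady state. Fix $u\in\mathcal P(\mathcal V)$. Its period is eventually below $T_m$, so Lemmas 4 and 5 give $S_mu\to Fu$ in the RMS norm. Also,
$$\|\mathrm{sat}_mS_mu-Fu\|_{\rm RMS}\le\|S_mu-Fu\|_{\rm RMS}+\|\mathrm{sat}_mFu-Fu\|_{\rm RMS}\to0.$$
By (10), $R_mu\to Fu$ as well. All these signals have the period of $u$, so
$$\sup_t\|R_mu-Fu\|_{[t,t+1]}\to0.\tag{12}$$
On $[T_m,T_{m+1}]$, we have $Ru_+=R_mu_+$, and the choice of $T_m$ gives $R_{m-1}u_+=R_{m-1}u$. By (11), $|Ru_+-R_{m-1}u|\le2/\sqrt m$ on this interval. A unit window overlaps at most two such intervals, so (12) proves 3). ∎

We note two consequences. First, for square $F$, applying the theorem to $F-\frac{a+b}2I$ gives an SRG version. If (C1) and (C3) hold and the SRG of $F$, taken in the RMS inner product, lies in $D_{[a,b]}$, then $F$ has a realization with $\mathrm{SRG}(R)\subseteq D_{[a,b]}$.

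Second, if $F$ is the response of a possibly noncausal filter $N$, then Theorem 1 gives finite settling at a small cost in gain. For $T$ large enough, $NA$ is causal and $\Gamma(NA)\le(1+\varepsilon)\Gamma(N)$. It reaches $Fu$ exactly within a fixed time, for every $u$ with period at most $T$.

### D. Amplitude-Dependent Bode Diagrams

Let a scalar system $R$ realize $F$ on $\mathcal P(\mathcal V_{\rm odd})$. The *harmonic energy* of [11] is $\|u\|_{[0,T]}\|u'\|_{[0,T]}$, where $T=2\pi/\omega$. For $u=v_\omega$, it equals $2\pi\|v\|_H\|v'\|_H$. The amplitude-dependent Bode diagram is
$$\gamma_{\omega,U}(R)=\sup\left\{\frac{\|F_\omega v\|_H}{\|v\|_H}\ \middle|\ 0\ne v\in\mathcal V_{\rm odd},\ 2\pi\|v\|_H\|v'\|_H\le U\right\}.$$

**Theorem 3.** *Let $g:(0,\infty)^2\to[0,\infty)$ be of Baire class one in its first argument, and let $0\le\gamma<\infty$. There is a system $R$, realizing a response on $\mathcal P(\mathcal V_{\rm odd})$, with $\Gamma(R)\le\gamma$ and $\gamma_{\omega,U}(R)=g(\omega,U)$ for all $\omega,U$, if and only if*
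$$g(\omega,U_1)\le g(\omega,U_2),\tag{13}$$
$$g(k\omega,U_1)\le g(\omega,kU_1),\tag{14}$$
$$\sqrt{U_2}\,g(\omega,U_2)-\sqrt{U_1}\,g(\omega,U_1)\le\gamma\big(\sqrt{U_2}-\sqrt{U_1}\big)\tag{15}$$
*for all $\omega>0$, all $0<U_1\le U_2$ and all odd positive integers $k$.*

*Proof.* We first show necessity. Inequality (13) holds because the input sets are nested. The signal $v_{k\omega}$ also has frequency $\omega$, with waveform $v(k\,\cdot)\in\mathcal V_{\rm odd}$ and $k$ times the harmonic energy. This gives (14). If $v$ has energy at most $U_2$ and $\lambda=\sqrt{U_1/U_2}$, then $\lambda v$ has energy at most $U_1$. By (C2),
$$\|F_\omega v\|_H\le\big(\lambda g(\omega,U_1)+\gamma(1-\lambda)\big)\|v\|_H,$$
which gives (15).

For sufficiency, put $\psi_\nu(a)=a\,g(\nu,\pi a^2)$ and $\psi_\nu(0)=0$. By (13) and (15), $\psi_\nu$ is nondecreasing and $\gamma$-Lipschitz on $[0,\infty)$. Let $F$ replace each harmonic $a\sin(\nu t+\alpha)$ of its input, with $a\ge0$, by $\psi_\nu(a)\sin(\nu t+\alpha)$. Then (C1) holds. The identity
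$$|ae^{j\alpha}-b|^2=(a-b)^2+2ab(1-\cos\alpha)$$
shows that the action on each phasor is $\gamma$-Lipschitz, so (1) gives (C2). The partial Fourier sums of $F_\omega v$ are of Baire class one in $\omega$ and converge uniformly, which gives (C3). Theorem 2 provides a realization $R$.

If $v$ has energy at most $U$, the amplitude $a_k$ of its $k$th harmonic satisfies $\pi ka_k^2\le U$. When $a_k>0$, this harmonic is multiplied by
$$g(k\omega,\pi a_k^2)\le g(k\omega,U/k)\le g(\omega,U).$$
Hence $\gamma_{\omega,U}(R)\le g(\omega,U)$. The sinusoid of amplitude $\sqrt{U/\pi}$ attains equality. ∎

Thus, the only inequality that links different frequencies is (14), and it merely records that the input spaces overlap.

### E. Loop Shaping

Here, a *stable LTI system* is a convolution with a finite matrix-valued measure on $[0,\infty)$. This covers delays and stable proper rational transfer functions. For a stable LTI plant $P$ with output $y=d-Pq$, internal model control $q=Q(y+Pq)$ gives $q=Qd$. The weighted closed-loop maps then have the form $G_1-G_2Q$, with $G_1,G_2$ stable LTI. Let $\gamma_{\rm LTI}$ be the infimum of $\|G_1-G_2Q\|_\infty$ over stable LTI $Q$.

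**Theorem 4.** *Let $F$ satisfy Condition 1 on $\mathcal P(H)$ with some finite constant, and let $\gamma_F$ be the RMS Lipschitz constant of $G_1-G_2F$. For every $\gamma>\max\{\gamma_{\rm LTI},\gamma_F\}$, there is a system $Q$ with $\Gamma(Q)<\infty$ that realizes $F$ in the mean and satisfies $\Gamma(G_1-G_2Q)\le\gamma$.*

*Proof.* By absorbing an LTI design into $G_1$ and subtracting it from $F$, we may assume that $\|G_1\|_\infty<\gamma$. At each frequency, consider the Hermitian forms
$$\mathcal J(d,q)=\gamma^2|d|^2-|G_1d-G_2q|^2,\qquad\mathcal I(d,q)=|d|^2+|q|^2.$$
Choose $\varepsilon>0$ such that $\gamma^2-2\varepsilon>\|G_1\|_\infty^2$, and such that $\mathcal J-3\varepsilon\mathcal I$, summed over frequencies, is nonnegative on every increment $(\Delta d,\Delta Fd)$. This is possible since $\gamma>\gamma_F$ and $F$ is Lipschitz. Completing the square gives
$$\mathcal J-2\varepsilon\mathcal I=|Ed+Vq|^2-|X^{-1}q|^2,\tag{16}$$
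where
$$E=\big((\gamma^2-2\varepsilon)I-G_1^*G_1\big)^{1/2},\quad V=E^{-1}G_1^*G_2,\quad X=(2\varepsilon I+G_2^*G_2+V^*V)^{-1/2}.$$
These three functions are bounded, uniformly continuous and conjugate symmetric. Moreover, $E$ and $X$ have bounded inverses, and $\|VX\|_\infty<1$.

Convolution with a Fejér kernel in frequency approximates $E,V,X$ uniformly by responses of linear filters, with lags in some interval $[-h,h]$. We replace them by such approximations. We take these close enough that the inverses stay bounded, $\kappa:=\|VX\|_\infty<1$, and the right side of (16) lies between $\mathcal J-3\varepsilon\mathcal I$ and $\mathcal J$. For $q=Fd$, it follows that
$$\|X^{-1}\Delta q\|_{\rm RMS}\le\|E\Delta d+V\Delta q\|_{\rm RMS}.\tag{17}$$

Put $Y=I+VFE^{-1}$ on periodic signals. By (17), $\|\Delta Ya-\Delta a\|_{\rm RMS}\le\kappa\|\Delta Ya\|_{\rm RMS}$. Hence $Y$ is injective, and each $Y_\omega$ is Lipschitz and strongly monotone on $H$, uniformly in $\omega$. For a small fixed $c>0$, the iteration $a\mapsto a-c(Y_\omega a-b)$, started at zero, therefore converges to $Y_\omega^{-1}b$, uniformly in $\omega$.

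The map $\tilde F=X^{-1}FE^{-1}Y^{-1}$ satisfies (C1), and by (17) it satisfies (C2) with constant one. It also satisfies (C3). Indeed, by Lemma 5, maps that satisfy Condition 1 on $\mathcal P(H)$ are pointwise limits of filters with uniformly bounded gain. The same then holds for their sums and compositions, and (C3) passes to the uniform limit $Y^{-1}$.

By Theorem 2, some system $\Theta$ with dead time $4h$ and $\Gamma(\Theta)\le1$ realizes $\tilde F$. Define $Q$ by
$$\xi=\Theta(Ed+VX\xi),\qquad Qd=X\xi.$$
The dead time makes this loop well-posed and makes $Q$ causal. Since $\kappa<1$, the equation for $\xi$ is a contraction on $L_2$, so $d\mapsto\xi$ and $Q$ have finite incremental gain. With $q=Qd$, we have $\|X^{-1}\Delta q\|\le\|E\Delta d+V\Delta q\|$ in $L_2(\mathbb R)$. The integral of $\mathcal J$ over frequency is therefore nonnegative, which means that $\Gamma(G_1-G_2Q)\le\gamma$.

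Finally, let $d$ be periodic. The signal $\xi^\star=X^{-1}Fd$ satisfies $\xi^\star=\tilde F(Ed+VX\xi^\star)$. The response $\xi$ to $d_+$ thus obeys $\|\xi-\xi^\star\|_{\rm RMS}\le\kappa\|\xi-\xi^\star\|_{\rm RMS}<\infty$. This distance is zero, so $Q$ realizes $F$ in the mean. ∎

## V. Examples

**Ideal filters.** Let $F$ multiply the coefficient of $e^{j\nu t}$ by a scalar $M(\nu)$, where $M(-\nu)=\overline{M(\nu)}$. By Theorem 2, $F$ has a realization with finite incremental gain exactly when $M$ is bounded and of Baire class one. The smallest gain is then $\sup|M|$.

The ideal low-pass filter, the Hilbert transformer and the time advance are therefore realized, on all periodic inputs, by causal systems with incremental gain one. None of them has a stable causal LTI realization. Condition (C3) cannot be omitted: the indicator function of the rational frequencies satisfies (C1) and (C2), but has no realization with finite incremental gain.

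**Sensitivity shaping.** Consider
$$P(s)=\frac{e^{-s}(1-s)}{(1+s)(s+2)},$$
and let $F$ multiply by $P(j\nu)^{-1}$ for $|\nu|\le\Omega$ and by zero otherwise. With $G_1=1$ and $G_2=P$, we have $\gamma_F=1$ and $\gamma_{\rm LTI}\le1$. For any $\Omega,\varepsilon>0$, Theorem 4 gives a sensitivity with incremental gain at most $1+\varepsilon$. In the mean, it removes all harmonics up to $\Omega$ from every periodic disturbance and leaves the others unchanged. For LTI controllers, the zero at $s=1$ forces the sensitivity peak to diverge as the attenuation on this band improves [3].

**The low-frequency limit.** In the example of [11], the diagram recovers the $L_2$-gain as $\omega\to0$ and $U\to\infty$. This does not extend to all systems in our class. Let $R$ realize the identity on $\mathcal P(H)$, with dead time one and $\Gamma(R)=1$. Then $\gamma_{\omega,U}(I-R)=0$ for all $\omega$ and $U$. However, $I-R$ acts as the identity on $[0,1]$, so its $L_2$-gain is at least one.

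## VI. Conclusion

We have characterized the periodic steady-state responses of causal, time-invariant systems with a prescribed incremental gain. A response that fixes zero and commutes with shifts needs only the corresponding RMS Lipschitz bound and Baire class one dependence on frequency. This yields a description of amplitude-dependent Bode diagrams of that regularity, and a loop-shaping theorem for stable LTI plants.

Any further limitation on NL Bode diagrams must therefore come from an additional assumption, such as smoothness, finite order or a bound on the settling time. Open questions include the optimal memory in Theorem 1, the extension to quasi-periodic inputs, and the counterpart of Theorem 4 for NL plants.
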